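# Counting Controllers in Randomly Wired Directed Networks: A Formula for Linear Nodal Dynamics and a Limit Law for Maximum Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a directed random network whose vertices have no dynamics of their own, the degree distributions determine the number of controllers to first order. We go beyond this in two directions. First, we allow arbitrary linear subsystems, joined by $m$ uniformly random links with generic gains. We give a formula for the minimum number of controllers in terms of the smallest critical values of explicit polynomials in two variables. For each eigenvalue of the unwired system, the error is $O(\sqrt{m\log m})$ with an absolute constant. Second, for networks without nodal dynamics, we show that the number of controllers, centered and scaled by $\sqrt n$, converges to a maximum of correlated Gaussian variables with explicit covariances. This needs bounded third degree moments, convergence of the degree distributions at rate $n^{-1/2}$, and finitely many solutions of a fixed point equation. For directed Erdős–Rényi networks, the limit is Gaussian exactly when the mean degree is at most $e$.

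## I. Introduction

How many independent signals are needed to steer a large network? In Lin's framework of structural controllability [2], the answer is the number of vertices left unmatched by a maximum matching, or one if there are none [3]. Shirani Faradonbeh, Tewari and Michailidis [1] argued that random networks with given degrees predict this number well for real networks, and studied it through greedy matching algorithms. Its first-order limit is due to Karp and Sipser [4] for Poisson degrees and to Bordenave, Lelarge and Salez [5] in general; see also [6]. Salez [7] extended the theory to spanning subgraphs under local constraints with a negative dependence property. Two basic questions remain.

The first concerns *nodal dynamics*. Cowan et al. [8] observed that generic self-loops make one controller sufficient, whatever the degrees. Many networks lie between these two extremes, because they are assembled from repeated copies of fixed devices. The number of controllers is then no longer a matching number. Scalar vertices were investigated numerically and heuristically in [9], and there are matroid criteria for a given wiring [10], [11]. To our knowledge, no general formula for random wirings has been proved. Theorems 1 and 2 give one, for arbitrary linear subsystems and generic link gains. They hold at every finite size, with no assumption on sparsity, moments or local convergence.

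The second concerns *fluctuations*. Glasgow, Kwan, Sah and Sawhney [12], building on work of Pittel and of Kreačić, proved a central limit theorem for the matching number of undirected Erdős–Rényi graphs. For the closely related rank of bipartite Erdős–Rényi graphs, they predicted a limit involving the maximum of two Gaussians [13, §1.6.2]. For prescribed degrees, the results known to us treat subcritical graphs or matchings with exponential weights; see [14] and its references. Theorem 3 gives the limit law for directed networks with prescribed degrees, under assumptions (A1) and (A2) of Section IV. It includes critical cases, and cases where the core left by leaf removal has no near-perfect matching.

The proofs borrow several ideas. Describing a disordered model by a Hamilton–Jacobi equation follows Mourrat [15]. Using the sign of a mixed derivative to compare solutions is related to the uniqueness argument of Chen and Xia [16]. We also use interpolation one edge at a time [17], a random perturbation that weakens correlations [18], and Lindeberg's replacement method.

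### A. Controllability and Linking Functions

Consider the system $\dot x=Ax+Bu$ with $x\in\mathbb R^n$. The *number of controllers* $N$ is the least number of columns of a matrix $B$ that makes it controllable.

An unwired network is given by real matrices $A_0$, $P$, $Q$ of sizes $n\times n$, $n\times m$ and $m\times n$. The columns $P_a$, $a\in E_1$, are the input ports, and the rows $Q_b$, $b\in E_2$, are the output ports. A *wiring* is a bijection $\pi:E_1\to E_2$. It produces
$$A=A_0+\sum_{a\in E_1}w_aP_aQ_{\pi(a)} .$$
The gains $w_a$ are generic, meaning that a set of measure zero is excluded. The matrices $A_0,P,Q$ are fixed and need not be generic.

**Definition 1.** An integer-valued function $f(X,Y)$ of $X\subset E_1$ and $Y\subset E_2$ is a *linking function* if adding a port to either set increases it by $0$ or $1$, and it is submodular as a function of $(X,E_2\setminus Y)$. For a wiring $\pi$, put
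$$\nu(f,\pi)=\min_{S\subset E_1}f\big(S,\pi(E_1\setminus S)\big).$$

Submodularity says that the increment $\alpha_a=f(X+a,Y)-f(X,Y)$ is nonincreasing in $X$ and nondecreasing in $Y$. The opposite holds for $\beta_b=f(X,Y+b)-f(X,Y)$.

**Lemma 1.** *For every $\lambda\in\mathbb C$,*
$$f_\lambda(X,Y)=\operatorname{rank}\begin{pmatrix}A_0-\lambda I&P_X\\ Q_Y&0\end{pmatrix}$$
*is a linking function. For every wiring and generic gains,*
$$N=\max\Big\{1,\ \max_{\lambda\in\operatorname{spec}A_0}\big(n-\nu(f_\lambda,\pi)\big)\Big\}.$$

Section II introduces the random models, Section III gives examples, and Section IV states the results. The proofs are in the appendices.

**Notations:** $C$ is an absolute constant that may change from line to line, $\|\cdot\|_2$ is the $L^2$ norm of a random variable, and $\Rightarrow$ is convergence in distribution.

## II. Random Networks

From now on $\pi$ is uniformly random, and we write $\nu=\nu(f,\pi)$.

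The classical model is a special case. Take $A_0=0$. Give vertex $v$ a number $d_v^{in}$ of input ports and $d_v^{out}$ of output ports, all equal to the $v$-th coordinate vector. This is the directed *configuration model*. Here $f_0(X,Y)$ is the number of vertices meeting $X$ plus the number meeting $Y$. By König's theorem, $\nu$ is the size of a maximum matching.

As in [1], the network $DD(p_{in},p_{out})$ has iid degree pairs $(D_v^{in},D_v^{out})$, and the surplus ports on one side are discarded at random. In $ER(\mu)$, each of the $n^2$ directed edges is present independently with probability $\mu/n$.

For general dynamics, the following polynomial takes the place of the degree distributions.

**Definition 2.** The *profile* of $f$ is $H(x,y)=\mathbb Ef(X,Y)$, where ports are placed in $X$ with probability $x$ and in $Y$ with probability $y$, all independently. A point $(x,y)\in[0,1]^2$ is *critical* if $\partial_xH=my$ and $\partial_yH=mx$. Put
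$$\nu^*(f)=\min\{H(x,y)-mxy:\ (x,y)\text{ critical}\}.$$

Critical points exist, because $(\partial_yH,\partial_xH)/m$ maps the unit square continuously into itself.

## III. Examples

When the network consists of separate subsystems, $f_\lambda$ and its profile are sums over the subsystems. Each summand depends on one device only.

For the configuration model,
$$H(x,y)=2n-\sum_v(1-x)^{d_v^{in}}-\sum_v(1-y)^{d_v^{out}}. \tag{1}$$

Now give the scalar vertex $v$ a fixed rate $a_v$, so that $A_0=\operatorname{diag}(a_v)$. Put $s_v=1-(1-x)^{d_v^{in}}$ and $t_v=1-(1-y)^{d_v^{out}}$. The profile of $f_\lambda$ is
$$H(x,y)=\sum_{v:\,a_v=\lambda}(s_v+t_v)+\sum_{v:\,a_v\ne\lambda}(1+s_vt_v).$$
The products $s_vt_v$ record signals that pass through a vertex. Because of them, $H$ involves the joint law of the two degrees. In general it is neither concave nor a sum of a function of $x$ and a function of $y$.

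## IV. The Number of Controllers in Random Networks

### A. Arbitrary Nodal Dynamics

**Theorem 1 (Smallest critical value).** *For every $m\ge2$, every linking function $f$ and every $r\ge0$,*
$$\mathbb P\big(|\nu-\nu^*(f)|>C\sqrt{m\log m}+r\big)\le2e^{-r^2/8m}.$$

Lemma 1 and a union bound give the control statement.

**Theorem 2 (Number of controllers).** *Let $A_0,P,Q$ be arbitrary, with $m\ge 2$, and let $A_0$ have $L$ distinct eigenvalues. Put*
$$N^*=\max\Big\{1,\ \max_{\lambda\in\operatorname{spec}A_0}\big(n-\nu^*(f_\lambda)\big)\Big\}.$$
*For a uniform wiring and generic gains,*
$$\mathbb P\big(|N-N^*|>C\sqrt{m\log m}+r\big)\le2Le^{-r^2/8m}.$$

**Remark 1.** Theorem 1 is sharp up to the factor $\sqrt{\log m}$. Indeed, let $f(X,Y)=|X\cap S_1|+|Y\cap S_2|$ with $|S_1|=|S_2|=m/2$. Then $\nu=|\pi(S_1)\cap S_2|$ fluctuates on the scale $\sqrt m$.

**Remark 2.** With the profile (1), Theorem 1 is a finite-size version of the formula in [5], valid for every degree sequence. As is known from [5], one must minimize over all solutions, so the smallest solution prescribed in [1, Theorem 3] can give the wrong value. For example, let both degrees equal $3$ with probability $0.9$ and $100$ otherwise. The smallest solution predicts $N=o(n)$. However, about $0.9(10/12.7)^3n>0.43n$ vertices point only to the $0.1n$ vertices of in-degree $100$, so $N\ge0.33n$ with high probability.

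### B. Fluctuations for Given Degree Distributions

We now return to the configuration model. Let $p_{in},p_{out}$ have the same finite mean $\mu$, and let each put positive mass on $\{2,3,\dots\}$. Write $\Phi_{in},\Phi_{out}$ for their generating functions, and $\phi_{in}=\Phi_{in}'/\mu$, $\phi_{out}=\Phi_{out}'/\mu$. We assume the following.

**(A1)** We have $m/n\to\mu$. For both the in-degrees and the out-degrees, $\sum_vd_v^3=O(n)$ and
$$\sup_{0\le u\le1}\Big|\frac1m\sum_vd_vu^{d_v-1}-\phi(u)\Big|=O(n^{-1/2}).$$

**(A2)** The equations $y=\phi_{in}(1-x)$, $x=\phi_{out}(1-y)$ have finitely many solutions in $[0,1]^2$.

Assumption (A2) holds whenever $p_{in}(1)p_{out}(1)>0$. In that case the solutions stay away from the boundary, and the equations are analytic in the interior. The solutions are allowed to be degenerate.

Let $b_*$ be the minimum over these solutions of $2-\Phi_{in}(1-x)-\Phi_{out}(1-y)-\mu xy$. List the minimizers as $(x_k,y_k)$, with $x_1<\dots<x_\kappa$ and hence $y_1>\dots>y_\kappa$. Define a symmetric matrix by setting, for $k\le l$,
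$$\begin{aligned}\Sigma_{kl}={}&\Phi_{in}(1-x_l)-\Phi_{in}\big((1-x_k)(1-x_l)\big)\\&+\Phi_{out}(1-y_k)-\Phi_{out}\big((1-y_k)(1-y_l)\big)-\mu x_ky_l(1-x_ly_k).\end{aligned}\tag{2}$$

**Theorem 3 (Limit law).** *Under (A1) and (A2), $\Sigma$ is positive semidefinite. Let $Z\sim\mathcal N(0,\Sigma)$, and let $H$ be given by (1). Suppose that for some sequence $c_n$ the finite limits*
$$b_k=\lim_{n\to\infty}\frac{H(x_k,y_k)-mx_ky_k-c_n}{\sqrt n},\qquad 1\le k\le\kappa,$$
*exist. Then*
$$\frac{\nu-c_n}{\sqrt n}\ \Rightarrow\ \min_{k}\,(b_k+Z_k).$$

Since $N=\max\{1,n-\nu\}$, this also gives the limit law of $N$. If $\kappa=1$, we may take $c_n=H(x_1,y_1)-mx_1y_1$. The result is then a central limit theorem with explicit centering and variance $\Sigma_{11}$, which may be zero.

Random degrees add a further term.

**Theorem 4 (Independent degrees).** *Consider $DD(p_{in},p_{out})$, where the distributions are as above, have finite third moments and satisfy (A2). Let $(\Gamma_1,\dots,\Gamma_\kappa,\Gamma_{in},\Gamma_{out})$ be centered Gaussian, independent of $Z$, with the covariance of*
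$$\Big(\big(-(1-x_k)^{D^{in}}-(1-y_k)^{D^{out}}\big)_{k\le\kappa},\ D^{in},\ D^{out}\Big).$$
*Then*
$$\frac{\nu-nb_*}{\sqrt n}\Rightarrow\min_k\big\{Z_k+\Gamma_k-x_ky_k\max(\Gamma_{in},\Gamma_{out})\big\}.$$

### C. Poisson Degree Distribution

**Theorem 5 (Directed $ER$).** *Fix $\mu\in(0,\infty)$. Let $x$ be the smallest root of $x=\exp(-\mu e^{-\mu x})$, and let $y=e^{-\mu x}$. For $ER(\mu)$,*
$$\frac{N-n(x+y+\mu xy-1)}{\sqrt n}\Rightarrow\max(W_1,W_2),$$
*where $(W_1,W_2)$ is centered Gaussian with*
$$\operatorname{Var}W_1=\operatorname{Var}W_2=x(1-x)+y(1-y)-\mu xy,\qquad\operatorname{Cov}(W_1,W_2)=2x(1-y)-\mu x^2 .$$
*The limit is Gaussian if and only if $\mu\le e$.*

**Remark 3.** For $\mu\ne e$, the real rank of the $0/1$ adjacency matrix differs from $\nu$ by a quantity bounded in probability [13, Theorem 1.2]. Its corank therefore has the same limit law. For $\mu>e$, this proves the form of the limit predicted in [13, §1.6.2].

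## V. Conclusion

With generic gains and uniform wiring, the number of controllers is determined, up to the error in Theorem 2, by one polynomial for each eigenvalue of the unwired system. Degree distributions are the special case without nodal dynamics. In that case, under (A1) and (A2), each minimizing critical point contributes one Gaussian variable to the limit law.

We have not determined whether the logarithm in Theorem 1 is necessary. We also have not treated undirected networks, or limit laws in the presence of nodal dynamics or infinite third moments.

## Appendix A: Proof of Lemma 1

We use three classical facts.

1. $N=\max_\lambda\dim\ker(A-\lambda I)$ [19].
2. The rank $\rho(I,J)$ of a submatrix satisfies $\rho(I,J)+\rho(I',J')\ge\rho(I\cup I',J\cap J')+\rho(I\cap I',J\cup J')$ [10]. Hence $f_\lambda$ is a linking function.
3. The generic rank of $A_0-\lambda I+\sum_aw_aP_aQ_{\pi(a)}$ equals $\min_Sf_\lambda(S,\pi(E_1\setminus S))$. This is Lovász's formula for rank-one completions [20].

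It remains to show that eigenvalues of $A$ outside $\operatorname{spec}A_0$ are generically simple. The polynomial $\det(\lambda I-A)$ is monic in $\lambda$ and has degree at most one in each gain. So no irreducible factor involving a gain is repeated, and the product of these factors has a nonzero discriminant in $\lambda$. The other factors divide $\det(\lambda I-A_0)$, as we see by setting all gains to zero. ∎

## Appendix B: Proof of Theorem 1

A *system* $G=(M,X,Y)$ consists of a set $M$ of disjoint pairs $(a,b)\in E_1\times E_2$, together with sets $X\subset E_1$ and $Y\subset E_2$ of unpaired ports, called *free*. The remaining ports are *unused*.

The value $f(G)$ is the minimum of $f$ over all ways of adding exactly one port of each pair to $(X,Y)$. Thus $\nu$ is the value of the fully paired system. Partial minimization preserves submodularity, so $f(M,\cdot,\cdot)$ is again a linking function. If $a,b$ are unused, with increments $\alpha,\beta$, then
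$$f(G+\text{pair }(a,b))=f(G)+\alpha\beta,\qquad f(G+a+b)=f(G)+\alpha+\beta+\gamma, \tag{3}$$
where $G+a+b$ has both ports free and $\gamma\in\{0,1\}$.

The product in (3) suggests the equation $g_t=g_ig_j$, where $t$ counts pairs and $i,j$ count free ports. We construct a solution and then compare it with the random system.

**Step 1: A supermodular solution.** Put $h(i,j)=H(i/m,j/m)$. Its partial derivatives satisfy
$$0\le h_1,h_2\le1,\qquad h_{11},h_{22}\le0\le h_{12}.$$
In particular, $h$ is concave in every direction $(a,b)$ with $ab\le0$.

Let $\Omega=\{(t,i,j):t\ge0,\ 0\le i,j\le m-t\}$. At a point of $\Omega$, associate with each $(p,q)\in[0,1]^2$
$$Z=(i+tq,\ j+tp),\qquad\Lambda(p,q)=h(Z)-tpq,\qquad(p^+,q^+)=\nabla h(Z).$$
Let $g(t,i,j)$ be the minimum of $\Lambda$ over the fixed points of $(p,q)\mapsto(p^+,q^+)$, and call a minimizer *optimal*. Then $g(0,\cdot,\cdot)=h$ and $g(m,0,0)=\nu^*$. We claim that
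$$(p^+-p)(q^+-q)\le0\quad\Longrightarrow\quad g\le\Lambda(p,q)+t(p^+-p)(q^+-q). \tag{4}$$
The map preserves the order in which $p$ decreases and $q$ increases. Under the hypothesis, its iterates are therefore monotone and converge to a fixed point. Concavity gives $\Lambda(p^+,q^+)\le\Lambda(p,q)+t(p^+-p)(q^+-q)$ at every iteration. This proves (4).

Let $(p,q)$ be optimal at $(t,i,j)$. Within $\Omega$, and for increments of either sign,
$$g(t,i+a,j)\le g+pa,\quad g(t,i,j+b)\le g+qb,\quad g(t+u,i-uq,j-up)\le g-upq. \tag{5}$$
The first two inequalities follow from (4) and concavity, since changing one coordinate moves $h_1$ and $h_2$ in opposite directions. The third holds because $(p,q)$ remains a fixed point.

It follows that $g$ is nondecreasing, concave and 1-Lipschitz in each of $i$ and $j$. Also $g(t,i,j)\le g(t+u,i,j)+u$ for $u>0$. Conversely, if $(p,q)$ is optimal at $(t,i+u,j)$, apply (4) at $(t+u,i,j)$ to $(tp,\,u+tq)/(t+u)$. This gives $g(t+u,i,j)\le g(t,i+u,j)$. Hence $g$ is 1-Lipschitz in $t$ too.

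At interior points of differentiability, (5) gives $g_i=p$, $g_j=q$ and $g_t=pq$. So $g_t=g_ig_j$ almost everywhere.

Next we prove, for fixed $t$ and $a,b>0$,
$$g(i+a,j)+g(i,j+b)\le g(i,j)+g(i+a,j+b). \tag{6}$$
Let $(p,q)$ and $(p',q')$ be optimal at $(i,j)$ and $(i+a,j+b)$, with associated points $Z$ and $Z'$. If $p\le p'$ or $q\le q'$, then (6) follows from (5). Otherwise, the signs of the second derivatives of $h$ force $Z<Z'$ or $Z>Z'$ in both coordinates.

If $Z<Z'$, apply (4) to $(p,q')$ at $(i+a,j)$. The gradient of $h$ at $(Z_1',Z_2)$ has first entry at most $p'$ and second entry at least $q$. Therefore
$$g(i+a,j)\le h(Z_1',Z_2)-tpq'-t(p-p')(q-q').$$
Applying (4) to $(p',q)$ at $(i,j+b)$ gives $g(i,j+b)\le h(Z_1,Z_2')-tp'q$. Adding the two bounds and using $h_{12}\ge0$ proves (6).

If $Z>Z'$, then $h_1\le p'$ and $h_2\ge q$ on the segment from $(Z_1,j+tp')$ to $(Z_1+a,j+tp')$. Applying (4) to $(p',q)$ at $(i+a,j)$ gives
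$$g(i+a,j)\le h(Z)+tq(p'-p)+p'a-tp'q=g(i,j)+p'a .$$
By (5), $g(i,j+b)\le g(i+a,j+b)-p'a$. This proves (6) again.

**Step 2: Smoothing.** Fix an integer $1\le w<m$, and put $\theta=\pm1/w$ and $z=e^\theta$. Let $\bar g(t,i,j)$ be the average of $g(t,i+a,j+b)$ over $(a,b)\in[1,w+1]^2$. It is defined for $-1\le i,j\le L_t:=m-t-w-1$.

In all three variables, $\bar g_i$ and $\bar g_j$ are $O(1/w)$-Lipschitz, and $\bar g_{ij}$ is $O(1/w^2)$-Lipschitz. By (6), $0\le\bar g_{ij}\le1/w$.

On the averaging square, write
$$\operatorname{Cov}(g_i,g_j)=\mathbb E_b\operatorname{Cov}_a(g_i,g_j)+\operatorname{Cov}_b(\mathbb E_ag_i,\mathbb E_ag_j).$$
A covariance is at most a quarter of the product of the two ranges in absolute value. By (6), $g_j$ is monotone in $a$ and $g_i$ is monotone in $b$. So each term has absolute value at most $w\bar g_{ij}/4$. Averaging the equation $g_t=g_ig_j$ now gives
$$\theta\big[\bar g(t+1,i,j)-\bar g(t,i,j)\big]\ge\theta\bar g_i\bar g_j-\tfrac12\bar g_{ij}-C\theta^2, \tag{7}$$
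with derivatives evaluated at $(t+1,i,j)$.

Put $v_t=e^{-\theta\bar g(t,\cdot,\cdot)}$. For a fixed $t$, write $v=v_{t+1}$ and
$$K(i,j)=\frac{v(i,j-1)-v(i,j)}{z-1}\in[0,v(i,j)].$$
Let $\tilde p,\tilde q,\tilde\gamma$ be the two backward first differences and the backward mixed difference of $\bar g(t+1,\cdot,\cdot)$ at $(i,j)$. Then
$$\frac{K(i-1,j)-K(i,j)}{v(i,j)}=\frac{(e^{\theta\tilde p}-1)(e^{\theta\tilde q}-1)+e^{\theta(\tilde p+\tilde q)}(e^{-\theta\tilde\gamma}-1)}{z-1}=\theta\bar g_i\bar g_j-\bar g_{ij}+O(\theta^2).$$
Combining this with (7) and $\bar g_{ij}\ge0$, we obtain, for both signs of $\theta$,
$$v(i,j)+K(i-1,j)-K(i,j)\le(1+C\theta^2)\,v_t(i,j). \tag{8}$$

**Step 3: A linear inequality.** Let $G$ be a uniform system with $t$ pairs and free sets of sizes $i,j$. Let $a,b$ be uniform unused ports, with increments $\alpha,\beta$. Put
$$u_t(i,j)=\mathbb Ez^{f(G)},\qquad J(i,j)=\mathbb E\big[z^{f(G)}\alpha\big].$$
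Then $0\le J\le u_t$ and $(z-1)J(i,j)=u_t(i+1,j)-u_t(i,j)$. Freeing $b$ cannot decrease $\alpha$, so
$$J(i,j+1)\ge\mathbb E\big[z^{f(G)+\beta}\alpha\big]=J(i,j)+(z-1)\mathbb E\big[z^{f(G)}\alpha\beta\big].$$
By (3), the last term equals $u_{t+1}(i,j)-u_t(i,j)$. Hence
$$u_{t+1}(i,j)\le u_t(i,j)+J(i,j+1)-J(i,j). \tag{9}$$

Define $S_t=\sum_{0\le i,j\le L_t}u_tv_t$, and write $L=L_t\ge1$. Multiply (9) by $v$ and sum over $0\le i,j<L$. Sum by parts first in $j$ and then in $i$. The boundary terms at $0$ are nonpositive, so
$$\begin{aligned}S_{t+1}\le{}&\sum_{i,j<L}u_t(i,j)\big[v(i,j)+K(i-1,j)-K(i,j)\big]\\&+\sum_{i<L}u_t(i,L)v(i,L-1)+\sum_{j<L}u_t(L,j)v(L-1,j).\end{aligned}$$
Apply (8) to the first sum. In the second, $v(i,L-1)\le e^{2|\theta|}v_t(i,L)$, and the third is similar.

The product $u_tv_t$ changes by a factor of at most $e^{2|\theta|}$ between neighboring sites. Comparing with the last $\min(w,L+1)$ rows and columns, we see that the last row and column carry at most a fraction $C(|\theta|+1/L)$ of $S_t$. Consequently
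$$S_{t+1}\le\big(1+C\theta^2+C|\theta|/L_t\big)S_t .$$
Since $|\theta|\log m\le1+\theta^2m$, we get $S_{m-w-1}\le Ce^{C\theta^2m}S_0$.

**Step 4: Conclusion.** At $t=0$, the mean of $f(G)$ is within $\sqrt m$ of $h(i,j)$, by coupling uniform and binomial subsets. Also $|\bar g-g|\le Cw$. The Azuma–Hoeffding inequality therefore gives $S_0\le Cm^2e^{C\theta^2m}$.

At $t=m-w-1$, the sum has the single term $i=j=0$. That system has value within $w+1$ of $\nu$, and $\bar g$ is within $Cw$ of $\nu^*$. Thus
$$\mathbb E\,e^{\pm(\nu-\nu^*)/w}\le Cm^2e^{Cm/w^2}.$$
Jensen's inequality, with $w$ of order $\sqrt{m/\log m}$, gives $|\mathbb E\nu-\nu^*|\le C\sqrt{m\log m}$. By (3), a transposition in $\pi$ changes $\nu$ by at most $2$. Azuma's inequality completes the proof. ∎

## Appendix C: Proof of Theorem 3

We write $\lesssim$ for inequalities whose constants depend only on the distributions and the constants in (A1). Put
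$$\psi_1(x)=\phi_{in}(1-x),\quad\psi_2(y)=\phi_{out}(1-y),\quad R_i(x)=\int_0^x\psi_i,\quad T=\psi_2\circ\psi_1,$$
$$F(x)=R_1(x)+R_2(\psi_1(x))-x\psi_1(x),\qquad F_*=\min_{[0,1]}F .$$
The $\psi_i$ are strictly decreasing and have bounded second derivatives. Since $F'(x)=|\psi_1'(x)|\,(x-T(x))$, the minimizers of $F$ are exactly $x_1,\dots,x_\kappa$. By (A2), there is $c_0>0$ such that
$$(u-x_k)(u-T(u))\ge0\qquad\text{for }u\in[0,1],\ |u-x_k|\le c_0. \tag{10}$$

Represent a system by a bipartite graph. Side 1 consists of the in-copies of the vertices and side 2 of the out-copies. Each pair gives an edge, and each free port gives an edge to a new pendant vertex on the opposite side. By König's theorem, $f(G)$ is the matching number of this graph.

Call a vertex *avoidable* if some maximum matching misses it. An unused port has increment $1$ exactly when its vertex is avoidable. Let $p(G)$ and $q(G)$ be the fractions of unused ports with increment $1$ in $E_1$ and $E_2$. A fraction of an empty set is taken to be zero.

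**Step 1: The interpolation.** Fix a large constant $\omega$, and let $n$ be large in terms of $\omega$. Put
$$s_0=\lceil\omega\sqrt m\rceil,\qquad\eta_r=\Big(\frac{\sqrt m}{\max(r,s_0)}\Big)^{2/3},\qquad K_s=\sum_{r\le s}\eta_r .$$
For $s\ge s_0$ we have $(sm)^{1/3}\le K_s\le3(sm)^{1/3}$, and hence
$$K_s\ge\sqrt m,\qquad\frac1{K_s}+\frac m{sK_s}+\frac{K_s^2}{s^2}\lesssim\eta_s^2,\qquad\sum_{s\ge s_0}\eta_s^2\lesssim\omega^{-1/3}\sqrt m. \tag{11}$$

Take uniform orderings $(a_r)$ of $E_1$ and $(b_r)$ of $E_2$, uniform labels $U_r,U_r'\in[0,1]$, and uniform $\theta_1,\theta_2\in[0,\frac12]$, all independent. For each minimizer $(x,y)=(x_k,y_k)$, define
$$x^{(r)}=x+\eta_r(\theta_1-x),\qquad y^{(r)}=y+\eta_r(\theta_2-y),$$
$$\xi_r=1\{U_r<x^{(r)}\},\qquad\zeta_r=1\{U'_r<y^{(r)}\},\qquad e_r=yx^{(r)}+xy^{(r)}-xy .$$
We show the index $k$ as a superscript only when needed.

In the system $G_s$, the ports $a_r,b_r$ are paired for $r>s$. For $r\le s$, the port $a_r$ is free if $\xi_r=1$, and $b_r$ is free if $\zeta_r=1$. As $k$ increases, $X$ grows and $Y$ shrinks. Let $V_s\in\mathbb R^\kappa$ have coordinates
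$$V_s^k=f(G_s^k)-\sum_{r\le s}e_r^k .$$
Every coordinate of $V_0$ equals $\nu$.

For a given $s$, let $G^\circ$ be $G_s$ with $a_s,b_s$ unused. Put $K=K_s$, $p=p(G^\circ)$, $q=q(G^\circ)$ and $V^\circ=f(G^\circ)-\sum_{r<s}e_r$. With the increments of $a_s,b_s$, equation (3) reads, coordinatewise,
$$V_{s-1}=V^\circ+\alpha\beta,\qquad V_s=V^\circ+\alpha\xi_s+\beta\zeta_s+\gamma\xi_s\zeta_s-e_s. \tag{12}$$

**Step 2: The unwired end.** Let $\hat X=\{a_r:U_r<x\}$ and $\hat Y=\{b_r:U_r'<y\}$. We claim that
$$\mathbb E\big|V_m-f(\hat X,\hat Y)+mxy\big|\lesssim m^{1/3}. \tag{13}$$
Condition on $\theta$ and the orderings. The number of vertices meeting $X$, minus the number meeting $\hat X$, is a sum of independent terms with total variance at most $K_m$. By Taylor's formula, its conditional mean is
$$\sum_r(x^{(r)}-x)(1-x)^{d(a_r)-1}$$
plus a remainder of expected size $\lesssim(K_m/m)^2\sum_vd_v^2\lesssim m^{1/3}$. Here $d(a)$ is the degree of the vertex of $a$.

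Over the ordering, the displayed sum has mean $(y+O(m^{-1/2}))\sum_r(x^{(r)}-x)$ and variance $\lesssim K_m$. The same holds on side 2. Since $e_r=xy+y(x^{(r)}-x)+x(y^{(r)}-y)$, this proves (13).

It follows that $\mathbb EV_m^k=mF_*+O(\sqrt m)$. Let $B_k=H(x_k,y_k)-mx_ky_k$. The vector $(f(\hat X^k,\hat Y^k))_k$ is a sum of independent bounded vectors, so
$$(V_m-B)/\sqrt n\Rightarrow\mathcal N(0,\Sigma+\Sigma'),\qquad\Sigma'_{kl}=\mu x_ky_l(1-x_ly_k)\quad(k\le l). \tag{14}$$

**Step 3: Stability under local changes.** Fix a nonempty set $W$ of positions, and condition on the ports at those positions. A *variant* of $G^\circ$ agrees with it elsewhere, and may pair these ports among themselves, free them, or leave them unused. We claim that, for every $s$,
$$\mathbb E\max_{\text{variants }G,G'}\big(|p(G)-p(G')|+|q(G)-q(G')|\big)\lesssim|W|/K. \tag{15}$$
We may assume $|W|<K/4$, and by symmetry we treat only $p$. Let $I=\sum\xi_r$, summed over $r<s$ outside $W$. The corresponding sum of the $\eta_r$ is at least $K/2$, so
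$$\partial_{\theta_1}\big[\mathbb P(I>i\mid\theta)+\mathbb P(I>i-1\mid\theta)\big]=\sum_r\eta_r\,\mathbb P\big(I-\xi_r\in\{i-1,i\}\mid\theta\big)\ge\tfrac K2\,\mathbb P(I=i\mid\theta).$$
Integrating over $\theta_1$ gives $\mathbb P(I=i)\le8/K$.

Let $I_0$ be the number of these $\xi_r$ that vanish. Given $\theta$, it is a sum of independent indicators with mean at least $K/4$. Hence $\mathbb E(1+I_0)^{-1}\le4/K$. Computing $p$ from the ports outside $W$ only therefore costs $O(|W|/K)$ in (15).

Let $G^+$ be the variant in which the side-1 ports of $W$ are free and its side-2 ports are unused. Let $G^-$ be the opposite variant. For every variant $G$ and every unused $a$ outside $W$, submodularity gives
$$\alpha_a(G^+)\le\alpha_a(G)\le\alpha_a(G^-).$$
Condition also on the pairs and on $Y$ outside $W$. Let $\Delta(i)$ be the mean of $f(G^+)-f(G^-)$ given $I=i$. Then $|\Delta|\le|W|$, and the mean of $\alpha_a(G^-)-\alpha_a(G^+)$ for a uniform unused $a$ is $\Delta(i)-\Delta(i+1)\ge0$. These differences telescope, so their average over $I$ is at most $16|W|/K$. This proves (15).

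Taking $W=\{s\}$, we obtain
$$\mathbb E\gamma=\mathbb E\big[p(G^\circ+b_s)-p(G^\circ)\big]\lesssim1/K. \tag{16}$$
The bound on $I_0$ also shows that the reciprocal of the number of unused ports of $G^\circ$, on either side, has mean $O(1/K)$.

**Step 4: Self-consistency.** Put $\sigma=s/m$, $\bar x=\sigma x+(1-\sigma)q$ and $\bar y=\sigma y+(1-\sigma)p$. Let $\Psi$ be a function of $(p,q)$ with bounded supremum and Lipschitz constant, and put
$$\mathcal E=\frac1K+\frac{K+\sqrt m}{m}\|\Psi\|_2 .$$
We claim that
$$\big|\mathbb E[(p-\psi_1(\bar x))\Psi]\big|+\big|\mathbb E[(q-\psi_2(\bar y))\Psi]\big|\lesssim\mathcal E, \tag{17}$$
and that, if $\Psi\ge0$,
$$\mathbb E\big[\big(R_1(\bar x)+R_2(\bar y)-(1-\sigma)q\psi_1(\bar x)\big)\Psi\big]\le\tfrac1m\mathbb E[f(G^\circ)\Psi]+O(\mathcal E). \tag{18}$$

Fix an in-copy $u$ with $d$ ports. Call one of its ports *active* if it is free, or if it is paired to a vertex that is avoidable after $u$ is deleted. Then $u$ is avoidable exactly when it has no active port.

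Choose $d$ distinct uniform positions independently of $G^\circ$, and swap the ports of $u$ into them. The resulting system $G'$ has the law of $G^\circ$. Let $G''$ be $G'$ with the ports of $u$ and their partners made unused. Both are variants of $G^\circ$, with $|W|\le2d$.

Given $G''$, the new positions and the labels, the former partners of $u$ are a uniform sample without replacement from the unused side-2 ports of $G''$. We make the following replacements in turn.

1. Replace $\Psi(G')$ by $\Psi(G'')$, using (15).
2. Replace the partners' increments by independent Bernoulli variables with parameter $q(G'')$.
3. Replace $q(G'')$ and $\Psi(G'')$ by their values in $G^\circ$, using (15).
4. Replace the new positions by independent uniform positions.

Each replacement costs $O(d^2/K)$. Thus, in expectations weighted by $\Psi$, the ports of $u$ may be treated as independent given $G^\circ$. Each is free with probability $|X|/m$, and is paired and active with probability $(1-\sigma)q$.

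The same argument applies to the other $d-1$ ports if one port is forced into position $s$. In that case $G'$ has the law of $G^\circ$ conditioned on $a_s$ being that port. Now $\mathbb E[p\Psi]=\mathbb E[\alpha_{a_s}\Psi]$. Averaging over $a_s$ gives
$$\mathbb E[p\Psi]=\mathbb E\Big[\frac1m\sum_ud_u(1-\tilde x)^{d_u-1}\Psi\Big]+O(1/K),\qquad\tilde x=\frac{|X|}m+(1-\sigma)q .$$
Since $\|\tilde x-\bar x\|_2\lesssim(K+\sqrt m)/m$, assumption (A1) and symmetry give (17).

For (18), let $D$ be the set of avoidable vertices on side 2, including pendants. By the Dulmage–Mendelsohn theorem [10], the matching number is the number of side-2 vertices outside $D$ plus the number of neighbors of $D$.

If the only active port of $u$ is free, its pendant lies outside $D$. If $u$ has two active ports, then $u$ is a neighbor of $D$, provided that their other ends are distinct and are missed by a common maximum matching of the graph without $u$. This proviso is automatic if one of the two ports is free. For partners $b,b'$, it can fail only if $\beta_{b'}(G'')>\beta_{b'}(G''+b)$. By (15), this happens for some two partners with probability $O(d^3/K)$.

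Outside this event, $u$ contributes at least one whenever it has an active port, unless its only active port is paired. The resulting weight is
$$1-(1-\tilde x)^d-d(1-\sigma)q(1-\tilde x)^{d-1}.$$
An out-copy lies outside $D$ exactly when it has an active port. Summing over both sides and using (A1) proves (18).

**Step 5: Concentration of $p$ and $q$.** Let $\mathcal F$ be generated by $\theta$, the $\kappa$ systems $G^{\circ}$, and the labels at positions $r>s$. Given $\mathcal F$, the vectors $\alpha,\beta,\xi_s,\zeta_s$ are independent. The ports $a_s,b_s$ are uniform among those unused in all $\kappa$ systems.

Put $\tilde p=\mathbb E[\alpha\mid\mathcal F]$ and $\tilde q=\mathbb E[\beta\mid\mathcal F]$. Given one system and the number of commonly unused ports, these ports form a uniform sample of that system's unused ports. Hence
$$\|\tilde p-p\|_2^2+\|\tilde q-q\|_2^2\lesssim1/K. \tag{19}$$
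By (12) and (16), up to an error of mean absolute value $O(1/K)$,
$$\mathbb E[V_{s-1}-V_s\mid\mathcal F]=(\tilde p-y)(\tilde q-x)-(x^{(s)}-x)(\tilde p-y)-(y^{(s)}-y)(\tilde q-x). \tag{20}$$

We claim that, for large $\omega$ and $s_0\le s\le m$,
$$|\mathbb EV_s-\mathbb EV_m|\le\sqrt m,\qquad\|p-y\|_2+\|q-x\|_2\lesssim\eta_s, \tag{21}$$
with constants independent of $\omega$. It suffices to show that the first bound implies the second at each $s$. Indeed, (19) and (20) then give $|\mathbb EV_{s-1}-\mathbb EV_s|\lesssim\eta_s^2$, and (11) closes a downward induction.

Assume the first bound. Given $\theta$, the variance of $f(G^\circ)$ is $O(m)$ by bounded differences. Its conditional mean varies by $O(K)$ with $\theta$. Therefore
$$\|f(G^\circ)-mF_*-sxy\|_2\lesssim K. \tag{22}$$
Put $\delta=\|q-x\|_2$, $\hat p=\psi_1(\bar x)$ and $\hat y=\sigma y+(1-\sigma)\hat p$. Both $\psi_2(\bar y)-\psi_2(\hat y)$ and $R_2(\bar y)-R_2(\hat y)$ equal $p-\hat p$ times a bounded Lipschitz function of $(p,q)$. By (17), we may therefore replace $\bar y$ by $\hat y$ in (17) and (18).

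Let $\chi\in[0,1]$ be a Lipschitz function of $\bar x$, equal to $1$ when $|\bar x-x|\le c_0/2$ and to $0$ when $|\bar x-x|\ge c_0$.

*Near the minimizer.* Suppose $|\bar x-x|\le c_0$ and $q\ge x$. Then $\hat y\ge\hat p$, so $\psi_2(\hat y)\le T(\bar x)\le\bar x$ by (10). The inequalities reverse if $q\le x$. Since $q-\bar x=\sigma(q-x)$, in both cases
$$(q-x)\big(q-\psi_2(\hat y)\big)\ge\sigma(q-x)^2 .$$
Using $\Psi=(q-x)\chi$ in (17), we get
$$\sigma\,\mathbb E[(q-x)^2\chi]\lesssim1/K+K\delta/m .$$

*Away from the minimizer.* By concavity, $R_2(\hat y)\ge\sigma R_2(y)+(1-\sigma)R_2(\hat p)$. Together with $F(\bar x)\ge F(x)=F_*$, this gives
$$R_1(\bar x)+R_2(\hat y)-(1-\sigma)q\hat p\ \ge\ F_*+\sigma xy+\sigma\int_x^{\bar x}\big(\psi_1(u)-\psi_1(\bar x)\big)\,du .$$
The integral is bounded below by a positive constant when $\chi<1$. Use $\Psi=1-\chi$ in (18), and note that $\|1-\chi\|_2\lesssim\delta$. By (22) and the Cauchy–Schwarz inequality,
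$$\sigma\,\mathbb E[1-\chi]\lesssim1/K+K\delta/m .$$

Adding the two estimates gives $\delta^2\lesssim m/(sK)+K\delta/s$. So $\delta\lesssim\eta_s$ by (11). Finally, $\Psi=p-\hat p$ in (17) gives $\|p-\hat p\|_2\lesssim\eta_s$. This proves (21).

**Step 6: The Gaussian vector.** Define
$$\tilde V_s=V_s+\sum_{r>s}(\xi_r\zeta_r-e_r).$$
By (12), $\tilde V_{s-1}$ and $\tilde V_s$ are obtained from a common $\mathcal F$-measurable vector by adding, respectively,
$$\alpha\beta+\xi_s\zeta_s\qquad\text{and}\qquad\alpha\xi_s+\beta\zeta_s+\gamma\xi_s\zeta_s .$$
Apart from the term with $\gamma$, these differ by exchanging $\beta$ and $\xi_s$. Both are $0/1$ vectors that are nondecreasing in $k$. Their conditional laws are therefore within total variation distance $2\sum_k|\tilde q^k-x_k^{(s)}|$, which has mean $O(\eta_s)$ for $s\ge s_0$.

Expand $\exp(\mathrm i\langle\tau,\cdot-B\rangle/\sqrt n)$ around the common vector, for $\tau$ in a fixed compact set. By (19)–(21), the linear terms differ in mean by $O(\eta_s^2/\sqrt n)$. The remainders are $O(1/n)$, so by the total variation bound and (16) their means differ by $O(\eta_s/n)$. Summing over $s>s_0$, the characteristic functions of $(\tilde V_{s_0}-B)/\sqrt n$ and $(V_m-B)/\sqrt n$ differ by $O(\omega^{-1/3})+o(1)$.

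Given $\theta$, the sum $\tilde V_{s_0}-V_{s_0}$ is independent of $V_{s_0}$ and has independent bounded terms. Uniformly in $\theta$, its mean is $O(\sum_{r>s_0}\eta_r^2)=O(\omega^{-1/3}\sqrt n)$ and its covariance is $n(\Sigma'+o(1))$. Dividing out its Gaussian characteristic function in (14), we obtain
$$\mathbb E\exp\Big(\frac{\mathrm i\langle\tau,V_{s_0}-B\rangle}{\sqrt n}\Big)=e^{-\tau^T\Sigma\tau/2}+O(\omega^{-1/3})+o(1), \tag{23}$$
uniformly for $\tau$ in compact sets.

**Step 7: The last edges select the minimum.** Keep $\omega$ fixed and large. Consider any sequence $s=s(n)$ with $m^{1/3}\le s\le s_0$. Then $K\to\infty$ and $\sigma\to0$. By (21), $\mathbb Ef(G^\circ)/m\to F_*$.

Equation (17) gives $p-\psi_1(q)\to0$ in $L^2$. Equation (18), with $\Psi=1$, then gives $\mathbb EF(q)\le F_*+o(1)$. So, with high probability, each $(q^k,p^k)$ is within $o(1)$ of some minimizer $(x_l,y_l)$. We show that if $l\ne k$, coordinate $k$ of $V^\circ$ is far above the minimum.

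Let $X^k,Y^k$ be the free sets of $G^{\circ k}$, and omit the common pairs from the notation. Suppose $l>k$; the other case is symmetric. Condition on $\theta$ and the labels. Submodularity and sampling without replacement give
$$f(X^l,Y^l)-f(X^k,Y^l)\le\sum_{a\in X^l\setminus X^k}\alpha_a(G^{\circ k})=|X^l\setminus X^k|\,p^k+o_P(s).$$

Next add the ports of $Y^k\setminus Y^l$ to $(X^k,Y^l)$ in random order. The conditional mean of each increment is the current value $q'$ of $q$. The ports that remain unused at the end form a uniform sample of those currently unused, and their increments can only decrease. Hence $\mathbb E(q^k-q')_+\lesssim K^{-1/2}$. The martingale error is $O_P(\sqrt s)$, so
$$f(X^k,Y^k)-f(X^k,Y^l)\ge|Y^k\setminus Y^l|\,q^k-o_P(s).$$
Since $K\le\omega^{-2/3}s$, on the event that $(q^k,p^k)$ is near $(x_l,y_l)$ we obtain
$$V^{\circ l}-V^{\circ k}\le s\big[(x_l-x_k)(y_l-y_k)+O(\omega^{-2/3})+o_P(1)\big].$$
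For large $\omega$, the right side is at most $-cs$ with high probability, for a constant $c>0$.

Now smooth the minimum by setting
$$\Theta(v)=-m^{1/4}\log\sum_k\exp(-v_k/m^{1/4}).$$
Its partial derivatives lie in $[0,1]$, and its second derivatives are $O(m^{-1/4})$. Since $s\gg m^{1/4}$, the preceding bound and (19) imply
$$\mathbb E\sum_k\partial_k\Theta(V^\circ)\big(|\tilde p^k-y_k|+|\tilde q^k-x_k|\big)\to0 .$$
By (20) and Taylor's formula, $\mathbb E\exp(\mathrm it\Theta(V_s)/\sqrt n)$ changes by $o(n^{-1/2})$ at each step in this range, uniformly in $s$. Each of the last $m^{1/3}$ steps changes it by $O(n^{-1/2})$. There are $O(\sqrt n)$ steps in all, and $\Theta-\min=O(m^{1/4})$. Hence
$$\mathbb E\,e^{\mathrm it(\nu-c_n)/\sqrt n}-\mathbb E\,e^{\mathrm it(\min_kV_{s_0}^k-c_n)/\sqrt n}\to0, \tag{24}$$
uniformly for $t$ in compact sets.

Finally, let $\omega\to\infty$ slowly enough that the errors in (23) and (24) vanish. By Lévy's continuity theorem, $\Sigma$ is positive semidefinite and $(V_{s_0}-B)/\sqrt n\Rightarrow Z$. The theorem follows from (24). ∎

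## Appendix D: Proof of Theorems 4 and 5

Theorem 3 extends to random degrees in the following way. Suppose that (A1) holds in probability and that $((B_k-c_n)/\sqrt n)_k\Rightarrow b$. Along a subsequence, the implied constants in (A1) converge in law jointly with this vector. By Skorokhod's representation, we may then apply Theorem 3 conditionally on the degrees. The limit is $\min_k(b_k+Z_k)$, with $b$ independent of $Z$.

**Independent degrees.** Let $\varepsilon(u)$ be the empirical mean of $Du^{D-1}$ minus its expectation. Since $D^4u^{2D-4}\le CD^3/(1-u)$ for $D\ge2$, we have $\mathbb E|\varepsilon'(u)|=O((n(1-u))^{-1/2})$. Integrating from $u=1$ gives $\sup_u|\varepsilon(u)|=O_P(n^{-1/2})$.

Let $M_{in},M_{out}$ be the two degree sums. We discard $|M_{in}-M_{out}|=O_P(\sqrt n)$ ports, and each changes $\sum_vd_vu^{d_v-1}$ by at most $2$. So (A1) holds in probability.

Discarding an input port at a vertex of degree $d$ lowers $H(x_k,y_k)$ by $x_k(1-x_k)^{d-1}$. For a uniform port, this has mean $x_ky_k+o_P(1)$, and the same holds for output ports. Only $O_P(1)$ discarded ports share a vertex. Since $m=\min(M_{in},M_{out})$,
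$$B_k=2n-\sum_v\big[(1-x_k)^{D_v^{in}}+(1-y_k)^{D_v^{out}}\big]-x_ky_k\max(M_{in},M_{out})+o_P(\sqrt n).$$
The central limit theorem gives Theorem 4.

**Poisson degrees.** Give each ordered pair of vertices a Poisson number of edges with mean $-\log(1-\mu/n)$. Merging parallel edges produces $ER(\mu)$ and does not change $\nu$. Given its degrees, the multigraph is a configuration model. The degrees on each side are iid Poisson, so (A1) holds in probability as above.

The fixed point equations have one solution for $\mu\le e$ and three for $\mu>e$ [4]. In the second case, the middle solution has $T'>1$ and is a local maximum of $F$. The other two are $(x,y)$ and $(y,x)$, and by symmetry both are minimizers. In all cases $b_*=2-x-y-\mu xy$.

Given $m$, the two degree vectors are independent and multinomial. For $D\sim\mathrm{Poisson}(\mu)$, both $-(1-x_k)^D$ and $-(1-y_k)^D$ have regression coefficient $x_ky_k$ on $D$. The central limit theorem for multinomial sums [21] therefore shows, with $c_n=nb_*$, that $b$ is centered Gaussian with
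$$\operatorname{Cov}(b_k,b_l)=\operatorname{Cov}\big((1-x_k)^D,(1-x_l)^D\big)+\operatorname{Cov}\big((1-y_k)^D,(1-y_l)^D\big)-\mu x_ky_kx_ly_l .$$
Adding (2), the covariance of $b+Z$ is $y_l(1-y_k)+x_k(1-x_l)-\mu x_ky_l$ for $k\le l$. This is the stated limit.

If $\mu\le e$, then $x=y$ and $W_1=W_2$. If $\mu>e$, then
$$\operatorname{Var}(W_1-W_2)=2(y-x)(1-y+x-\mu x).$$
Put $w=\mu x$. At a minimizer, $T'(x)=\mu^2xy\le1$. This gives $w<1$ and $x\ge w^2e^{-w}$. Therefore
$$1-y+x-w\ge(1-w)\big(1-(1+w)e^{-w}\big)>0 .$$
So $\max(W_1,W_2)$ is the sum of the Gaussian variable $(W_1+W_2)/2$ and the independent, nondegenerate variable $|W_1-W_2|/2$. Its third cumulant is positive, so it is not Gaussian. ∎
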